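# Compression makes least-squares regression heavy-tailed: sharp limits on higher-order moment bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Philippenko and Dieuleveut (2024) rank unbiased compressors by the expected excess risk of averaged least mean squares (LMS). They suggest extending the analysis to higher moments, which they regard as a weak point of partial participation. We determine how far such an extension can go.

With bounded features and Gaussian noise, LMS with partial participation has bounded moments of every order. If the features have a density, any scale-equivariant unbiased compressor that alters the gradient's direction loses this property, however small the step-size $\gamma$. Beyond a finite order $\alpha$, the moments of the averaged iterate diverge exponentially. We show that the worst-case $\alpha$ is asymptotic to $s(\mathcal C)/\gamma$, for an explicit coefficient $s(\mathcal C)$ of the compressor. At the usual step-size, it is of order $1$ for sparsification, $\sqrt d$ for quantization and $d$ for sketching. Finally, we identify the best coefficient achievable with $b$ bits, which is $(2+o(1))\,d\,(4^{b/d}-1)$ in high dimension.

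## 1. Introduction

Distributed learning algorithms often save bandwidth by replacing each stochastic gradient $g$ with a random compressed version $\mathcal C(g)$. Most analyses retain only two properties of $\mathcal C$: it is unbiased, and its relative variance is at most $\omega$.

For least-squares regression (LSR), Philippenko and Dieuleveut (2024), hereafter [PD], showed that this description is too coarse. The dominant term of the expected excess risk depends on the covariance of the compressed noise, which varies widely among compressors with the same $\omega$. In their open directions, they note that this analysis is limited to second moments, that partial participation inflates the higher ones, and that higher-order bounds could be informative.

> We determine which higher-order bounds can hold for compressed LMS, for each compressor and for each bit budget.

Partial participation does inflate the moments of a single message. For the iterates, the situation is reversed.

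**Take-away 1.** For features with a density, only compressors that multiply the gradient by a nonnegative scalar keep all moments bounded. For the others, at a fixed step-size, the probability of a constant excess risk decays at best polynomially in the number of iterations.

**Take-away 2.** For sparsification and rand-$h$ with $\omega>8$, at the step-size used in [PD], the fifth moment of the excess risk can diverge exponentially.

**Take-away 3.** With $b\ll d$ bits per message, the best worst-case number of bounded moments is about $4b\log 2/\gamma$. Perfect conditioning essentially leaves this order unchanged.

**Model 1.** Let $d\ge2$. Each of $N$ clients observes independent pairs with a common law, where $y=\langle x,w_*\rangle+\varepsilon$. The noise $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, and $\sigma>0$. We assume that $\|x\|\le1$ and that $H=\mathbb E[xx^\top]$ has smallest eigenvalue $\mu>0$. For features bounded by $R$, replace $\gamma$ by $\gamma R^2$ throughout.

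**Definition 1 (Compressor).** A compressor is a random map $\mathcal C$ such that, for some finite $\omega,L$ and all $z\in\mathbb R^d$, $t\in\mathbb R$,
$$\mathbb E\,\mathcal C(z)=z,\qquad \mathbb E\|\mathcal C(z)-z\|^2\le\omega\|z\|^2,\qquad \|\mathcal C(z)\|\le L\|z\|,\qquad \mathcal C(tz)\overset{\rm law}=t\,\mathcal C(z).$$
All six operators studied in [PD] satisfy this definition.

**Algorithm 1 (Compressed LMS).** From a deterministic $w_0$, and with independent compressions,
$$w_k=w_{k-1}-\frac\gamma N\sum_{i=1}^N\mathcal C_k^i\big((\langle x_k^i,w_{k-1}\rangle-y_k^i)\,x_k^i\big),\qquad 0<\gamma\le\frac1{2(1+\omega)}.$$
The largest admissible step-size is the default in the experiments of [PD].

Put $\eta_k=w_k-w_*$ and $\bar\eta_{K-1}=\frac1K\sum_{k<K}\eta_k$. The excess risk of the averaged iterate is $\mathcal E_K=\frac12\|H^{1/2}\bar\eta_{K-1}\|^2$.

The residual is a scalar, so it can be taken out of the compressor. Even for quantization, the process therefore has the law of a linear stochastic approximation. With $c_k^i\sim\mathcal C(x_k^i)$ independent of the $\varepsilon$'s,
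$$\eta_k=M_k\eta_{k-1}+\gamma\zeta_k,\qquad M_k=I-\gamma A_k,\quad A_k=\frac1N\sum_i c_k^i(x_k^i)^\top,\quad \zeta_k=\frac1N\sum_i\varepsilon_k^ic_k^i. \tag{LSA}$$

**Challenges, contributions and structure of the paper.** Random affine recursions can have power-law tails (Kesten, 1973). Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) applied this fact to uncompressed SGD. For least squares, their mechanism needs unbounded features or large steps, and both are excluded here. Jiang et al. (2026) study heavy tails of one-bit compressors themselves, whereas our compressors are bounded.

The closest quantitative work is Durmus et al. (2021), on general linear stochastic approximation. Applied to (LSA), their bound controls moments up to an order of at most about $\mu/(\gamma L^2)$. They also show, with a scalar example where $A_k=\pm1$, that high moments can diverge. This does not say which compressors cause divergence, or at what order. The thresholds we find do not involve $\mu$.

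The closest qualitative work is in adaptive filtering. LMS with a signed or otherwise distorted regressor can be destabilized by suitably chosen inputs (Sethares et al., 1988; Sethares, 1992; Rupp, 2015). We borrow the idea of seeking an averaged update matrix with an eigenvalue of the wrong sign. Here the true average is always $H$, so the instability must be found among rare events, and their probability must be tracked sharply.

1. Section 2 defines the tail index $\alpha$ and gives a tool for bounding it.
2. Section 3 characterizes the compressors with $\alpha=\infty$, computes the worst-case $\alpha$, and optimizes it under a bit budget.
3. Section 4 treats several clients.

All proofs are in the supplementary material.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_q$ for the $L^q$ norm, and $\rho(\cdot)$ for the spectral radius. Logarithms are natural. The symbols $x,c,A,M$ without indices denote generic copies, and $\Gamma_n=M_n\cdots M_1$.

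## 2. Moment threshold for (LSA)

### 2.1 Definition of the tail index

**Definition 2 (Tail index).** Following Kesten (1973), let
$$\Lambda(q)=\lim_{n\to\infty}\big(\mathbb E\|\Gamma_n\|^q\big)^{1/n},\qquad \alpha=\sup\{q>0:\Lambda(q)<1\}.$$

The $1/K$ rate extends to moments below this order and fails above it, in spite of averaging.

**Proposition 1.** *We have $\alpha\ge2$.*

1. *If $2\le q<\alpha$, then $\Lambda(q)<1$ and $\mathbb E[\mathcal E_K^{q/2}]=O(K^{-q/2})$.*
2. *If $q>\alpha$, then $\Lambda(q)>1$ and $\mathbb E[\mathcal E_K^{q/2}]$ grows exponentially in $K$, even if $w_0=w_*$.*

### 2.2 A reweighting bound

Our upper bounds on $\alpha$ mostly rest on a change of measure. Related weighted-average bounds appear in Ogura and Jungers (2014).

**Lemma 2.** *Let $q>1$ and $q'=q/(q-1)$. Let $\varphi$ be a bounded, nonzero real function of the pairs $(x^i,c^i)$ of one round. Then*
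$$\Lambda(q)^{1/q}\ge\rho(\mathbb E[\varphi M])\,/\,\|\varphi\|_{q'}.$$
*In particular, suppose that $0\le\varphi\le B$, that $\mathbb E\varphi=1$, and that $\mathbb E[\varphi A]$ has an eigenvalue $-\Delta<0$. Then $\alpha\le\log B/\log(1+\gamma\Delta)$.*

## 3. Application to compressed LSR on a single worker

In this section $N=1$.

### 3.1 Compressors that keep all moments bounded

Call $\mathcal C$ *radial* for a feature law if $\mathcal C(x)$ is almost surely a nonnegative multiple of $x$. The identity and partial participation are radial. Both have $L=1+\omega$, so they satisfy the condition $\gamma\le1/L$ below.

**Theorem 3 (Dichotomy).** *Assume that $x\ne0$ almost surely and that $x/\|x\|$ has a density on the sphere. Fix $t>0$. There is a constant $B$, independent of $K\ge2$ and $\gamma$, such that the following holds.*

1. *If $\mathcal C$ is radial and $\gamma\le1/L$, then $\alpha=\infty$, and*
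$$\mathbb P(\mathcal E_K>t)\le B\exp\big(-\sqrt{K/\gamma}\,/B\big)\qquad\text{whenever }\gamma K\ge B.$$
2. *If $\mathcal C$ is not radial, then $\alpha\le B/\gamma$, and*
$$\mathbb P(\mathcal E_K>t)\ge K^{-B/\gamma}\qquad\text{whenever }\gamma K\ge B\log K.$$

The separation persists for horizon-dependent step-sizes. With the choice $\gamma=K^{-2/5}$ from [PD], the two bounds are $\exp(-\Omega(K^{7/10}))$ and $\exp(-O(K^{2/5}\log K))$.

The cause is geometric. A compressor that perturbs directions sometimes reverses the orientation of two nearby features. The average of the two corresponding updates then expands some direction, whatever the step-size.

### 3.2 Impact of the compression on the tail index

Let $\alpha_*$ be the infimum of $\alpha$ over all feature laws allowed by Model 1.

**Definition 3 (Adjustment coefficient).** For unit vectors $x,u$, let $Y_{x,u}=\langle x,u\rangle\langle\mathcal C(x),u\rangle$. Define
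$$s(\mathcal C)=\sup\big\{\lambda\ge0:\ \mathbb E\,e^{-\lambda Y_{x,u}}\le1\text{ for all unit }x,u\big\},\qquad v(\mathcal C)=\sup_{\text{unit }x\perp u}\mathbb E\langle\mathcal C(x),u\rangle^2 .$$

The name comes from the Cramér–Lundberg coefficient of ruin theory. Although $\alpha$ concerns long products of non-commuting matrices, its worst case is governed by this scalar, one-step quantity.

**Theorem 4 (Worst-case tail index).** *For every compressor,*
$$\alpha_*\le1+\frac{2}{\gamma\,v(\mathcal C)},\qquad \alpha_*\le1+\Big(1+\frac{\gamma L}2\Big)\frac{s(\mathcal C)}\gamma,\qquad \lim_{\gamma\to0}\gamma\,\alpha_*=s(\mathcal C).$$
*In particular, $s(\mathcal C)\le2/v(\mathcal C)$. The upper bounds only use feature laws supported on $d$ unit vectors.*

**Remark.** Second moments do not determine $s(\mathcal C)$. For $\omega>1$, the compressor $z\mapsto(1\pm\sqrt\omega)z$ with a fair sign has the same covariance as partial participation on every input. Its coefficient is finite, since $Y_{x,x}$ can be negative.

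### 3.3 Compression operators

We consider the following operators from [PD], with $0<p<1$ and $1\le h<d$.

- *Partial participation* returns $z/p$ with probability $p$, and $0$ otherwise.
- *Sparsification* keeps each coordinate independently with probability $p$ and divides by $p$.
- *Rand-$h$* keeps a uniform subset of $h$ coordinates and divides by $p=h/d$.
- *Sketching* projects onto the row space of an $h\times d$ standard Gaussian matrix and divides by $p=h/d$.
- *Quantization* returns $\|z\|\,\mathrm{sign}(z)\odot\chi$, with independent $\chi_i\sim\mathrm{Bern}(|z_i|/\|z\|)$.

As in [PD], we take $\omega=(1-p)/p$ for the first four and $\omega=\sqrt d$ for quantization.

**Proposition 5.** *For every admissible $\gamma$, we have $\alpha_*\ge3s(\mathcal C)/(4\gamma)$ for the first four operators, and $\alpha_*\ge2/\gamma$ for quantization. Moreover, $s(\mathcal C)$ and $\alpha_*$ lie in the following ranges.*

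| Compressor | $s(\mathcal C)$ | $\alpha_*$ at $\gamma=\frac1{2(1+\omega)}$ |
|---|---|---|
| Sparsification, rand-$h$ | $\big[\frac4{1+\omega},\ \frac4\omega\big]$ | $\big[6,\ 9+\frac8\omega\big]$ |
| Quantization ($d\ge3$) | $8$ | $\big[4+4\sqrt d,\ 17+16\sqrt d\big]$ |
| Sketching | $\big[2h,\ 2h\frac{(d-1)(d+2)}{d(d-h)}\big]$ | $\big[3d,\ 1+\frac{4(d-1)(d+2)}{d-h}\big]$ |
| Partial participation | $\infty$ | $\infty$ |

**Interpretation.** For diagonal $H$, the covariance analysis of [PD, Section 3.3] ranks sparsification level with partial participation, and sketching no better than either. The tail index ranks them differently. The first tie is broken even for a perfectly conditioned problem.

**Proposition 6.** *For every $d\ge2$, there is a law on the unit sphere with $H=I/d$ such that, for every $p\le1/2$ and $\gamma=p/2$, sparsification has $\alpha<37$. Partial participation has the same $\omega$ and the same noise covariance $\sigma^2H/p$, but has $\alpha=\infty$.*

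### 3.4 The best tail index under a bit budget

We say that $\mathcal C$ *uses $b$ bits* if $\mathcal C(z)$ lies on one of at most $2^b$ lines through the origin. The family of lines may be random, provided it is drawn independently of $z$. Shared randomness and one real scale factor are thus free.

Given a family of lines and a uniform unit vector $x$, let $\tau$ be the squared cotangent of the angle between $x$ and the nearest line. Let $S_{d,b}$ be the supremum of $\mathbb E\tau$ over families of at most $2^b$ lines.

**Theorem 7 (Bits versus moments).** *Let $d\ge4$. Every compressor using $b$ bits satisfies $\alpha_*\le1+2(d-1)S_{d,b}/\gamma$. The constant is exact:*
$$\sup_{\mathcal C\text{ using }b\text{ bits}}s(\mathcal C)=2(d-1)S_{d,b}.$$
*Furthermore,*
$$(1-e^{-d})\Big(\big(2^b/d^2\big)^{\frac2{d-1}}-1\Big)\le S_{d,b}\le\frac{d-1}{d-3}\,4^{\frac b{d-1}}-1 .$$
*Hence, if $d\to\infty$ with $b/\log d\to\infty$ and $b=O(d)$, the supremum is $(2+o(1))\,d\,(4^{b/d}-1)$.*

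The converse uses a volume argument, as do the variance bounds of Safaryan et al. (2020). The matching compressor rotates a codebook at random and rescales its output, as in Vargaftik et al. (2021). We choose the scale so that the exponential-moment condition of Definition 3 holds with no loss.

The instances behind Theorem 4 are ill-conditioned. The next result shows that the order $b/\gamma$ does not come from conditioning. Its constants are not optimized.

**Theorem 8 (Uniform features).** *Let $x$ be uniform on the unit sphere.*

1. *Suppose that $\mathbb E[\|\mathcal C(x)\|\mid x]\ge m\ge2^{12}$ with probability at least $3/4$. Then $\alpha\le1+2^{19}d/(\gamma m^2)$.*
2. *There is an absolute constant $C_0$ with the following property. If $\mathcal C$ uses $b$ bits and $b':=1+b+\log(1+\omega)\le d/C_0$, then $\alpha\le1+C_0b'/\gamma$.*

## 4. Application to federated learning

**Corollary 9.** *With $N$ clients, Theorem 3 holds as stated, and*
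$$\alpha_*\le1+\frac{2N}{\gamma\,v(\mathcal C)},\qquad\lim_{\gamma\to0}\gamma\,\alpha_*=N\,s(\mathcal C).$$
*The first inequality holds for every $\gamma>0$. The lower bounds on $\alpha_*$ in Proposition 5 are multiplied by $N$.*

No number of clients restores all moments. Moreover, the upper bound depends only on $\gamma/N$. If additional clients are used to enlarge the step-size proportionally, the ceiling on the tail index stays the same.

## 5. Conclusion and open directions

**Conclusion.** The $1/K$ rate of [PD] extends to higher moments up to the order $\alpha$ and no further. The worst case of $\alpha$ is asymptotic to $Ns(\mathcal C)/\gamma$, and a bit budget limits $s(\mathcal C)$ by an exactly identified constant. On this criterion, partial participation is the best of the operators considered. We make no claim that the constants in its finite moments are the smallest.

**Open directions.** Our lower bounds concern Algorithm 1 with one observation per client and per step. They do not cover clipping, error feedback, or robust aggregation of several runs. Quantized mini-batches give a nonlinear recursion and need another argument. We also do not know whether the sharp constant of Theorem 7 holds asymptotically for uniform features.

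# Supplementary material

Appendices A and B treat any $N$. Appendices C to E take $N=1$, and Appendix F returns to general $N$.

## A. Proofs for Section 2

### A.1 Proof of Proposition 1

**Properties of $\Lambda$.** The sequence $\mathbb E\|\Gamma_n\|^q$ is submultiplicative. Hence the limit defining $\Lambda(q)$ exists, and $\mathbb E\|\Gamma_n\|^q\ge\Lambda(q)^n$. Conditioning step by step on each column of $\Gamma_n$ gives
$$\Lambda(q)\le\sup_{\|u\|=1}\mathbb E\|Mu\|^q. \tag{S1}$$

By Jensen's inequality, $\mathbb E\|Au\|^2\le(1+\omega)\,u^\top Hu$. Thus $\mathbb E\|Mu\|^2\le1-\gamma\mu$ for unit $u$, and $\Lambda(2)<1$. Since $\Lambda(q)^{1/q}$ is nondecreasing, $\Lambda(q)<1$ for all $q<\alpha$.

For $\alpha<q_0<q$, Hölder's inequality gives $1\le\Lambda(q_0)\le\Lambda(2)^\theta\Lambda(q)^{1-\theta}$ for some $\theta\in(0,1)$. Therefore $\Lambda(q)>1$.

**Item 1.** Unroll (LSA). The vector $\zeta_j$ is independent of $M_k\cdots M_{j+1}$, whose $L^q$ norm decays geometrically. Minkowski's inequality gives $\sup_k\|\eta_k\|_q<\infty$. Summing the recursion yields
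$$H\bar\eta_{K-1}=\frac{\eta_0-\eta_K}{\gamma K}+\frac1K\sum_{k=1}^K\xi_k,\qquad \xi_k=(H-A_k)\eta_{k-1}+\zeta_k. \tag{S2}$$
The $\xi_k$ are martingale differences bounded in $L^q$. By Burkholder's inequality, $\|\bar\eta_{K-1}\|_q=O(K^{-1/2})$.

**Item 2.** Let $V_n=\sum_{j=0}^n\Gamma_jc$, with $c$ independent of the $M_j$. For $n\le K-2$, isolate the noise of client 1 at round $K-1-n$. Then $K\bar\eta_{K-1}$ has the law of $\frac\gamma N\varepsilon V_n+W$, with $\varepsilon$ independent of $(V_n,W)$.

For at least one of the two signs of $\varepsilon$, this vector has norm at least $\frac\gamma N|\varepsilon|\,\|V_n\|$. Since $\frac12\mathbb P(|\varepsilon|\ge\sigma)\ge\frac17$,
$$\mathbb P\big(K\|\bar\eta_{K-1}\|\ge\gamma\sigma y/N\big)\ge\tfrac17\,\mathbb P(\|V_n\|\ge y)\qquad\text{for all }y>0. \tag{S3}$$
It therefore suffices to show that $\|V_n\|_q$ grows exponentially.

We have
$$V_n-\mathbb E[V_n\mid c,M_1,\dots,M_{n-1}]=\gamma(H-A_n)\Gamma_{n-1}c.$$
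The quadratic form $u\mapsto\mathbb E\|(H-A)u\|^2=\frac1N\mathbb E\|Hu-\langle x,u\rangle c\|^2$ is positive definite. Indeed, if it vanished at some $u\ne0$, then $c$ would lie almost surely on the line $\mathbb RHu$. This contradicts $\mathbb E[cc^\top]\succeq H\succ0$ and $d\ge2$.

Let $\kappa>0$ be the smallest eigenvalue of this form. Since $q\ge2$, two applications of the conditional Jensen inequality give
$$2\|V_n\|_q\ge\gamma\sqrt\kappa\,\|\Gamma_{n-1}c\|_q\ge\gamma\sqrt{\kappa\mu}\,\big(\mathbb E\|\Gamma_{n-1}\|^q\big)^{1/q}\ge\gamma\sqrt{\kappa\mu}\,\Lambda(q)^{(n-1)/q}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

By independence, $\mathbb E[\varphi M]^n=\mathbb E[\varphi_1\cdots\varphi_n\Gamma_n]$. Hölder's inequality then gives
$$\rho(\mathbb E[\varphi M])^n\le\|\varphi\|_{q'}^n\big(\mathbb E\|\Gamma_n\|^q\big)^{1/q},$$
and we take $n$-th roots. In the special case, $\|\varphi\|_{q'}\le B^{1/q}$, so $\Lambda(q)\ge(1+\gamma\Delta)^q/B$. $\blacksquare$

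## B. Proof of Theorem 3

### B.1 Radial compressors

Write $c=Tx$ with $0\le T\le L$. Then $0\preceq\gamma A\preceq I$, so $\|M\|\le1$. It follows that $\Lambda(q)\le\Lambda(2)<1$ for all $q\ge2$, and $\alpha=\infty$.

Condition on all the pairs $(x_k^i,c_k^i)$. Then $\eta_k$ is Gaussian, with a mean of norm at most $\|\eta_0\|$ and a covariance satisfying
$$\Sigma_k\preceq M_k\Sigma_{k-1}M_k+\gamma^2\sigma^2LA_k.$$
Since $M_k^2+\gamma A_k\preceq I$, induction gives $\Sigma_k\preceq\gamma L\sigma^2I$. With $y=(\gamma K)^{1/4}\ge1$,
$$\mathbb P\Big(\max_{k\le K}\|\eta_k\|>\|\eta_0\|+y\Big)\le2dK\exp\Big(-\frac{y^2}{2d\gamma L\sigma^2}\Big).$$
Outside this event, the first term of (S2) has norm at most $\sqrt{\mu t/2}$ once $\gamma K$ is large.

The martingale differences $\xi_k\mathbf 1\{\|\eta_{k-1}\|\le\|\eta_0\|+y\}$ have conditionally sub-Gaussian coordinates with variance proxy $O(y^2)$. Their average thus exceeds $\sqrt{\mu t/2}$ in norm with probability at most $2d\exp(-\Omega(K/y^2))$.

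Finally, $\mathcal E_K\le\|H\bar\eta_{K-1}\|^2/(2\mu)$ and $y^2/\gamma=K/y^2=\sqrt{K/\gamma}$. The prefactor $K$ can be absorbed because $\sqrt{K/\gamma}\ge\sqrt K$. $\blacksquare$

### B.2 Other compressors

Let $\mathcal S$ be the support of the law of $(x/\|x\|,\,c/\|x\|)$, and let $\mathcal S_e=\{a:(e,a)\in\mathcal S\}$.

**Step 1: an unstable pair.** We find $(e_1,a_1),(e_2,a_2)\in\mathcal S$ such that $a_1e_1^\top+a_2e_2^\top$ has an algebraically simple negative eigenvalue. If some $(e,a)\in\mathcal S$ has $\langle e,a\rangle<0$, take this pair twice. Assume from now on that none does.

The nonzero eigenvalues of $a_1e_1^\top+a_2e_2^\top$ are those of the $2\times2$ matrix $(\langle e_i,a_j\rangle)$, with multiplicities. It suffices to make the determinant of this matrix negative.

The compressor is not radial and the direction of $x$ has a density. Hence there is a set of unit vectors $e$, of positive surface measure, on which
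$$\mathbb P(\mathcal C(e)\in\mathcal S_e)=1\qquad\text{and}\qquad\mathbb P(\mathcal C(e)\notin\mathbb Re)>0.$$
For each open ball $U$ with rational center and radius, consider the $\sigma$-compact set $T_U=\{e:\mathcal S_e\cap U\ne\emptyset\}$. By Lebesgue's density theorem, we can choose $e_1$ in the set above so that it is a density point of every $T_U$ containing it.

Since $\mathbb E\,\mathcal C(e_1)=e_1$, some $a_1\in\mathcal S_{e_1}$ has $\langle e_1,a_1\rangle>0$. Some $a'\in\mathcal S_{e_1}$ lies outside $\mathbb Ra_1$, since otherwise unbiasedness would force $\mathcal C(e_1)\in\mathbb Re_1$ almost surely. Define
$$z(a)=\langle e_1,a_1\rangle\,a-\langle e_1,a\rangle\,a_1 .$$
Then $z(a)\perp e_1$ for every $a$, and $z(a')\neq0$. Choose a ball $U\ni a'$ as above on which $\|z(a)-z(a')\|<\|z(a')\|/2$.

The vector $z(a')$ is tangent to the sphere at $e_1$. The unit vectors $e\ne e_1$ satisfying
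$$\langle e-e_1,z(a')\rangle\le-\tfrac12\|e-e_1\|\,\|z(a')\|$$
therefore have positive density at $e_1$. One of them, $e_2$, belongs to $T_U$. For $a_2\in\mathcal S_{e_2}\cap U$,
$$\det\big(\langle e_i,a_j\rangle\big)=\langle e_2,z(a_2)\rangle=\langle e_2-e_1,z(a_2)\rangle<0.$$

**Step 2: the weight.** Let $E_j$ be the event that $(x/\|x\|,c/\|x\|)$ is within $\delta$ of $(e_j,a_j)$ and that $\|x\|\ge\delta'$. For each $\delta>0$, it has positive probability when $\delta'>0$ is small. The function
$$\psi=\|x\|^{-2}\sum_{j=1,2}\mathbf 1_{E_j}/\mathbb P(E_j)$$
is bounded, and $\mathbb E[\psi\,cx^\top]\to a_1e_1^\top+a_2e_2^\top$ as $\delta\to0$.

A simple negative eigenvalue survives small real perturbations. Fix a small $\delta$, normalize $\psi$ to have mean one, and set $\varphi=\prod_i\psi(x^i,c^i)$. Then $\varphi\le B_0$ and $\mathbb E[\varphi A]$ has an eigenvalue $-\Delta<0$. Neither $B_0$ nor $\Delta$ depends on $\gamma$, so Lemma 2 gives $\alpha\le B/\gamma$.

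**Step 3: the failure probability.** Let $\ell$ be a unit left eigenvector for $-\Delta$. Since $\mathbb E\langle\ell,c\rangle^2\ge\mu$, the event $|\langle\ell,c\rangle|\ge\sqrt\mu$ has positive probability. Fix such a value of $c$ in $V_n$.

Let $\mathbb Q$ have density $\varphi_1\cdots\varphi_n$ with respect to $\mathbb P$, and put $G=(1+\gamma\Delta)^n$. Since $\Delta\le L$, Bernoulli's inequality gives, for $n<K$,
$$\mathbb E_{\mathbb Q}\|V_n\|\ge|\mathbb E_{\mathbb Q}\langle\ell,V_n\rangle|\ge\sqrt\mu\,G,\qquad \|V_n\|\le KL(1+\gamma L)^n\le KL\,G^{L/\Delta}.$$
Consequently,
$$\mathbb P\Big(\|V_n\|\ge\frac{\sqrt\mu\,G}2\Big)\ge B_0^{-n}\,\mathbb Q\Big(\|V_n\|\ge\frac{\sqrt\mu\,G}2\Big)\ge B_0^{-n}\,\frac{\sqrt\mu\,G}{2KL\,G^{L/\Delta}}.$$

Take the least $n$ with $G\ge K^3$. Then $G=O(K^3)$ and $n=O(\log K/\gamma)$, so the last bound is at least $K^{-O(1/\gamma)}$.

If $\gamma K\ge B\log K$ with $B$ large, then $n\le K-2$ and $\gamma K^2$ is large. The event in (S3), with $y=\sqrt\mu\,G/2$, gives $\|\bar\eta_{K-1}\|\ge\gamma K^2\sigma\sqrt\mu/(2N)$ and hence $\mathcal E_K>t$. $\blacksquare$

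## C. Proof of Theorem 4

We write $r=\langle x,u\rangle$ and $Y=Y_{x,u}$. Thus $\mathbb EY=r^2$ and $|Y|\le L|r|$.

### C.1 The hard instances

**Lemma S1.** *If $q>1$ and $m:=\mathbb E|1-\gamma Y_{x_0,u}|^q>1$ for some unit vectors $x_0,u$, then $\alpha_*\le q$.*

The idea is to make $x_0$ rare. The other features are orthogonal to $u$, and on average they return the error to the line $\mathbb Ru$ between two occurrences of $x_0$.

*Proof.* Let $x=x_0$ with probability $\pi$. Otherwise, let $x$ be uniform on an orthonormal basis of $u^\perp$. Since $m>1$, we have $\langle x_0,u\rangle\ne0$, so $H\succ0$.

On $\{x=x_0\}$, we have $u^\top Mu=1-\gamma Y$. Set $\varphi=\mathrm{sign}(1-\gamma Y)\,|1-\gamma Y|^{q-1}$ on this event, and $\varphi=1$ elsewhere. Then
$$\mathbb E|\varphi|^{q'}=1+\pi(m-1),\qquad \mathbb E[\varphi M]=(1-\pi)D_0+\pi D_1,$$
where $D_0=I-\frac\gamma{d-1}(I-uu^\top)$, and $D_1$ is independent of $\pi$ with $u^\top D_1u=m$.

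The symmetric matrix $D_0$ has the simple eigenvalue $1$, with eigenvector $u$. By first-order perturbation, $\mathbb E[\varphi M]$ has an eigenvalue $1+\pi(m-1)+O(\pi^2)$. Lemma 2 gives
$$\Lambda(q)^{1/q}\ge1+\pi(m-1)/q+O(\pi^2),$$
which exceeds $1$ for small $\pi$. $\blacksquare$

**First upper bound.** Fix unit vectors $x\perp u_0$, and let $u=u_0\cos\theta+x\sin\theta$. As $\theta\to0$,
$$\mathbb E|1-\gamma Y|^q=1-q\gamma\theta^2+\tfrac12q(q-1)\gamma^2\theta^2\,\mathbb E\langle\mathcal C(x),u_0\rangle^2+o(\theta^2).$$
If $q>1+2/(\gamma v(\mathcal C))$, this exceeds $1$ for suitable $x,u_0,\theta$, and Lemma S1 applies.

**Second upper bound.** Let $1<q<\alpha_*$ and $\beta=(q-1)\log(1+\gamma L)/(\gamma L)$. For all $y\ge-\gamma L$,
$$\frac{e^{-\beta y}-1}\beta\le\frac{|1-y|^q-1}q .$$
Both sides vanish at $0$, so it suffices to compare derivatives:

- For $y\ge0$, we have $e^{-\beta y}\ge e^{-(q-1)y}\ge\mathrm{sign}(1-y)|1-y|^{q-1}$.
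- For $-\gamma L\le y\le0$, concavity of the logarithm gives $e^{\beta|y|}\le(1+|y|)^{q-1}$.

Take $y=\gamma Y$. By Lemma S1, the right side has nonpositive expectation for all $x,u$. Hence $\beta\gamma\le s(\mathcal C)$. The bound follows from $a/\log(1+a)\le1+a/2$.

### C.2 The matching lower bound

**Lemma S2.** *Let $\lambda>0$. Then $\alpha_*\ge\lambda/\gamma$ provided that*
$$\mathbb E\exp\Big(-\lambda Y+\tfrac12\lambda\gamma r^2\|\mathcal C(x)\|^2\Big)\le1\qquad\text{for all unit }x,u. \tag{S4}$$

*Proof.* Multiplying $x$ by $a\in[0,1]$ multiplies the two terms of the exponent by $a^2$ and by $a^4\le a^2$. By Jensen's inequality, (S4) therefore extends to $\|x\|\le1$.

Now $\|Mu\|^2=1-2\gamma Y+\gamma^2r^2\|c\|^2$. For $q=\lambda/\gamma$, the inequality $1+y\le e^y$ gives $\mathbb E\|Mu\|^q\le1$ under every feature law. By (S1), $\Lambda(q)\le1$, and Proposition 1 gives $q\le\alpha$. $\blacksquare$

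Fix $0<\lambda<\lambda'<s(\mathcal C)$, and put $f(t)=\mathbb Ee^{-tY}$ and $a=e^{\lambda'L}$. Then $f(0)=1$, $f'(0)=-r^2$ and $f(\lambda')\le1$. On $[0,\lambda']$, we have $\mathbb EY^2/a\le f''\le a\,\mathbb EY^2$. Strong convexity and Taylor's formula give, respectively,
$$1-f(\lambda)\ge\frac{\lambda(\lambda'-\lambda)}{2a}\,\mathbb EY^2,\qquad 1-f(\lambda)\ge\lambda r^2-\frac{a\lambda^2}2\,\mathbb EY^2 .$$
Eliminating $\mathbb EY^2$ yields $f(\lambda)\le1-\delta r^2$, where $\delta>0$ is independent of $x$ and $u$.

The left side of (S4) is thus at most $\exp(-\delta r^2+\lambda\gamma L^2r^2/2)$, which is at most $1$ for small $\gamma$. Hence $\liminf_{\gamma\to0}\gamma\alpha_*\ge s(\mathcal C)$. Together with the second upper bound, this proves the limit. $\blacksquare$

## D. Compression operators

### D.1 Proof of Proposition 5

Replacing $u$ by $-u$, we may assume $r\ge0$. For partial participation, $Y\ge0$, so $s(\mathcal C)=\infty$. All finite upper bounds in the table follow from Theorem 4 and the estimates of $v(\mathcal C)$ below.

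**Sparsification and rand-$h$.** Let $J$ be the set of kept coordinates. Take $x=(1,1,0,\dots)/\sqrt2$ and $u=(1,-1,0,\dots)/\sqrt2$. Exactly one of the indices $1,2$ lies in $J$ with probability at least $2p(1-p)$, and in that case $|\langle\mathcal C(x),u\rangle|=1/(2p)$. Thus $v(\mathcal C)\ge\omega/2$.

For general $x,u$, let $a_i=x_iu_i$, so that $4pY=4r\sum_{i\in J}a_i$. Let $a_+$ and $a_-$ be the sums of the positive and negative parts of the $a_i$. Then $a_+-a_-=r$ and $a_++a_-\le1$. A convex function vanishing at $0$ is superadditive on arguments of the same sign, so
$$\sum_i\big(e^{-4ra_i}-1\big)\le e^{-4ra_+}+e^{4ra_-}-2\le2e^{-2r^2}\cosh(2r)-2\le0.$$
For sparsification, this gives
$$\mathbb Ee^{-4pY}=\prod_i\big(1+p(e^{-4ra_i}-1)\big)\le1.$$
For rand-$h$, Maclaurin's inequality gives $\mathbb Ee^{-4pY}\le\big(\frac1d\sum_ie^{-4ra_i}\big)^h\le1$. In both cases $s(\mathcal C)\ge4p=4/(1+\omega)$.

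**Sketching.** Let $P$ be the projection onto the row space of the Gaussian matrix $\Phi$. The variable $\beta=\langle Px,x\rangle$ has law $\mathrm{Beta}(\frac h2,\frac{d-h}2)$. The component of $Px$ in $x^\perp$ is isotropic there, with squared norm $\beta(1-\beta)$. Hence
$$v(\mathcal C)=\frac{\mathbb E[\beta(1-\beta)]}{p^2(d-1)}=\frac{d(d-h)}{h(d-1)(d+2)}.$$

Rotation invariance gives $\mathbb E[\Phi^\top\Phi\mid P]=dP$. Also, $\langle\Phi x,\Phi u\rangle$ is a sum of $h$ independent copies of $\frac{1+r}2g_1^2-\frac{1-r}2g_2^2$, with $g_1,g_2$ independent standard Gaussians. By Jensen's inequality,
$$\mathbb Ee^{-2hY}\le\mathbb Ee^{-2r\langle\Phi x,\Phi u\rangle}=\big[(1+2r(1+r))(1-2r(1-r))\big]^{-h/2}=(1+4r^4)^{-h/2}.$$
Thus $s(\mathcal C)\ge2h$.

**Lower bound on $\alpha_*$ for the first four operators.** Each has the form $\mathcal C(x)=Px/p$ for a random orthogonal projection $P$. Therefore $\|\mathcal C(x)\|^2=\langle\mathcal C(x),x\rangle/p$.

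Let $\theta=\gamma/(2p)\le1/4$ and $\tilde u=u-\theta rx$. Then $0<\|\tilde u\|\le1$ and $\langle x,\tilde u\rangle=(1-\theta)r$. The exponent in (S4) equals
$$-\lambda r\langle\mathcal C(x),\tilde u\rangle=-\frac{\lambda\|\tilde u\|^2}{1-\theta}\,Y_{x,\tilde u/\|\tilde u\|}.$$
So (S4) holds for every $\lambda<\frac34s(\mathcal C)$.

**Quantization.** The vectors $x=(\frac12,\frac12,\frac1{\sqrt2},0,\dots)$ and $u=(1,-1,0,\dots)/\sqrt2$ give $v(\mathcal C)\ge1/4$. Hoeffding's lemma gives $\mathbb Ee^{-\lambda Y}\le\exp(-\lambda r^2+\lambda^2r^2/8)$ for all $x,u$. Hence $s(\mathcal C)=8$.

We check (S4) with $\lambda=2$. We have $\|\mathcal C(x)\|^2=\sum_i\chi_i$ and $y:=2\gamma r^2\le r^2/(1+\sqrt d)$. Using $e^y-1\le y/(1-y)$,
$$\mathbb Ee^{y\|\mathcal C(x)\|^2}\le\exp\big((e^y-1)\sqrt d\big)\le e^{r^2}.$$
Moreover $\mathbb Ee^{-4Y}\le e^{-2r^2}$. By Cauchy–Schwarz, the left side of (S4) is at most $e^{-r^2/2}$. $\blacksquare$

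### D.2 Proof of Proposition 6

Let $(e_j)$ be the canonical basis. Give probability $1/(2d)$ to each of the four vectors $(e_1\pm2e_2)/\sqrt5$ and $(2e_1\pm e_2)/\sqrt5$. Give probability $1/d$ to each $e_j$ with $j\ge3$. Then $H=I/d$, and both compressors have $\mathbb E[cc^\top]=H/p$. Partial participation has $\alpha=\infty$ by Proposition 5.

For sparsification, every $M$ preserves the plane spanned by $e_1,e_2$. Call a round *active* if $x$ lies in this plane and $J\cap\{1,2\}\ne\emptyset$. The other rounds act as the identity on the plane. By conditioning on the active times, we see that $\Lambda(q)\ge1$ whenever the same holds for the product of active rounds alone, restricted to the plane.

Given that a round is active, each of the events
$$\Big\{x=\tfrac{e_1+2e_2}{\sqrt5},\ J\cap\{1,2\}=\{1\}\Big\},\qquad\Big\{x=\tfrac{2e_1+e_2}{\sqrt5},\ J\cap\{1,2\}=\{2\}\Big\}$$
has probability $\frac{1-p}{4(2-p)}\ge\frac1{12}$. Let $\varphi\le6$ be the density giving mass $1/2$ to each. On the plane,
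$$\mathbb E[\varphi A]=\frac1{10p}\begin{pmatrix}1&2\\2&1\end{pmatrix},$$
which has the eigenvalue $-1/(10p)$. Lemma 2 gives $\alpha\le\log6/\log1.05<37$. $\blacksquare$

## E. Compressors using $b$ bits

Let $a=(d-1)/2$, with $d\ge4$. The squared sine of the angle between a uniform unit vector and a fixed line has law $\mathrm{Beta}(a,\frac12)$. After rescaling the variable of integration,
$$\mathbb P(\sin^2\le y)=y^a\,\frac{\int_0^1z^{a-1}(1-yz)^{-1/2}\,dz}{\int_0^1z^{a-1}(1-z)^{-1/2}\,dz}.$$
The ratio is at most $1$. Its numerator is at least $1/a$ and its denominator is at most $2$. Therefore
$$y^a/d\le\mathbb P(\sin^2\le y)\le y^a\qquad(0\le y\le1). \tag{S5}$$

### E.1 Proof of Theorem 7

**Converse.** Let $x$ be a uniform unit vector independent of the lines. Let $c_\perp$ be the component of $c=\mathcal C(x)$ orthogonal to $x$. Since $c$ lies on one of the lines, $\langle c,x\rangle^2\le\tau\|c_\perp\|^2$ almost surely. By unbiasedness and Cauchy–Schwarz,
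$$1=(\mathbb E\langle c,x\rangle)^2\le\mathbb E\tau\cdot\mathbb E\|c_\perp\|^2\le S_{d,b}\,(d-1)\,v(\mathcal C).$$
Theorem 4 now gives the upper bounds on $\alpha_*$ and $s(\mathcal C)$.

**Achievability.** Fix a family of lines and apply a Haar-distributed orthogonal matrix to it. For a unit vector $x$, write the nearest line as $\mathbb R(x+n)$ with $n\perp x$. Then $\|n\|^2=1/\tau$. The law of $\tau$ does not depend on $x$, and given $\tau$, the direction of $n$ is uniform in $x^\perp$.

For $T>0$, put $\tau_T=\min(\tau,T)$ and
$$\mathcal C(x)=\frac{\tau_T}{\mathbb E\tau_T}\,(x+n).$$
This map is unbiased, bounded and odd. It extends by homogeneity to a compressor using $b$ bits.

A coordinate of a uniform unit vector in $\mathbb R^{d-1}$ is sub-Gaussian with variance proxy $1/(d-1)$. For $\lambda=2(d-1)\mathbb E\tau_T$, it follows that
$$\mathbb E\big[e^{-\lambda Y}\mid\tau\big]\le\exp\Big(-2(d-1)\tau_Tr^2+2(d-1)\frac{\tau_T^2}{\tau}r^2\Big)\le1.$$
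Thus $s(\mathcal C)\ge2(d-1)\mathbb E\tau_T$. Let $T\to\infty$ and take the supremum over families.

**Bounds on $S_{d,b}$.** By (S5), $\mathbb P(\tau\ge t)\le\min(1,2^b(1+t)^{-a})$. Integrating over $t\ge0$ gives the upper bound.

The lower bound is trivial if $2^b\le d^2$. Otherwise, draw $2^b$ independent uniform lines and define $t$ by $(1+t)^a=2^b/d^2$. By (S5),
$$\mathbb P(\tau<t)\le(1-d\,2^{-b})^{2^b}\le e^{-d}.$$
Some family therefore has $\mathbb E\tau\ge(1-e^{-d})\,t$. $\blacksquare$

### E.2 Proof of Theorem 8

**Item 1.** Let $q\ge2$ satisfy $\Lambda(q)<1$, and put $\lambda=(q-1)\gamma$. We must show that $\lambda\le2^{19}d/m^2$.

For every unit vector $\nu$, there is a vector $u$ with $\langle u,\nu\rangle=1$ and $\mathbb E|\langle\nu,Mu\rangle|^q<1$. Otherwise we would have $\mathbb E|\langle\nu,M\eta\rangle|^q\ge|\langle\nu,\eta\rangle|^q$ for all $\eta$, and hence $\mathbb E\|\Gamma_n\|^q\ge1$ for all $n$. The inequality is strict, so $u=u(\nu)$ can be chosen measurably from a countable dense set of directions. Note that $\|u\|\ge1$.

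Write $\langle\nu,Mu\rangle=1-\gamma X$, where $X=\langle x,u\rangle\langle c,\nu\rangle$. Then $\mathbb EX=1/d$.

Consider $g(y)=(|1-y|^q-1+qy)/q$. Its derivative has the sign of $y$, and $|g'(y)|\ge\frac12\min((q-1)|y|,1)$. This follows from $1-y\le e^{-y}$ when $y\ge0$, and from Bernoulli's inequality when $y\le0$. Thus $g(y)\ge\frac14\min((q-1)y^2,|y|)$. Since $\mathbb Eg(\gamma X)<\gamma/d$,
$$\mathbb E\min(\lambda X^2,|X|)\le4/d\qquad\text{for every }\nu. \tag{S6}$$

Now draw $\nu$ uniformly, independently of $(x,c)$. We use the standard bound $\mathbb P(|\langle e,z\rangle|<t\|z\|/\sqrt d)\le t$ for a uniform unit vector $e$. By Markov's inequality, at least half of the vectors $x$ satisfy
$$\mathbb P_\nu\Big(|\langle x,u(\nu)\rangle|<\frac1{8\sqrt d}\Big)\le\frac14.$$
Let $\mathcal G$ be the set of such $x$ that also satisfy $\mathbb E[\|c\|\mid x]\ge m$. Its probability is at least $1/4$.

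For $x\in\mathcal G$ and any $c$, we have $|X|\ge Z:=\|c\|/(64d)$ with $\nu$-probability at least $1-\frac14-\frac18\ge\frac12$. Put $W=\min(\lambda Z^2,Z)$. Averaging (S6) over $\nu$ gives $\mathbb E[\mathbf 1_{\mathcal G}W]\le8/d$, so some $x\in\mathcal G$ has $\mathbb E[W\mid x]\le32/d$. Since $Z\le W+\sqrt{W/\lambda}$,
$$\frac m{64d}\le\frac{32}d+\sqrt{\frac{32}{d\lambda}} .$$
For $m\ge2^{12}$, this gives $\lambda\le2^{19}d/m^2$.

**Item 2.** Let $\varrho$ be the cosine of the angle between $x$ and the nearest line, and set
$$\varrho_0^2=\frac{2\log\big(2^{b+4}(1+\omega)\big)}{d-1}=O(b'/d).$$
For $C_0$ large, we have $d\ge4$ and $\varrho_0\le2^{-13}$. By (S5), $\mathbb P(\varrho>\varrho_0)\le\frac1{16(1+\omega)}$. Hence $\mathbb P(\varrho>\varrho_0\mid x)\le\frac1{4(1+\omega)}$ for at least three quarters of the vectors $x$. For these, Cauchy–Schwarz gives
$$1=\mathbb E[\langle c,x\rangle\mid x]\le\mathbb E[\varrho\|c\|\mid x]\le\varrho_0\,\mathbb E[\|c\|\mid x]+\tfrac12 .$$
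Item 1 applies with $m=1/(2\varrho_0)$, and $d/m^2=O(b')$. $\blacksquare$

## F. Proof of Corollary 9

Theorem 3 was proved for every $N$ in Appendix B.

**Upper bounds.** Use the feature law of Lemma S1, with $m=\mathbb E|1-\frac\gamma NY|^q$. When exactly one client draws $x_0$, all other features are orthogonal to $u$, so $u^\top Mu=1-\frac\gamma NY$. On this event, define $\varphi$ as in Lemma S1 with $\gamma/N$ in place of $\gamma$. Set $\varphi=1$ otherwise. Then
$$\mathbb E|\varphi|^{q'}=1+N\pi(m-1)+O(\pi^2),\qquad\mathbb E[\varphi M]=(1-N\pi)D_0+N\pi D_1+O(\pi^2),$$
with $u^\top D_1u=m$. Lemma S1 therefore holds with $\gamma/N$ in place of $\gamma$, and so do both upper bounds of Theorem 4. This argument places no restriction on $\gamma>0$.

**Lower bounds.** Write $r_i=\langle x^i,u\rangle$ and $Y_i=r_i\langle c^i,u\rangle$. By convexity,
$$\|Mu\|^2\le1+\frac{2\gamma}N\sum_{i=1}^N\Big(-Y_i+\frac\gamma2r_i^2\|c^i\|^2\Big).$$
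Take $q=N\lambda/\gamma$. By independence, $\mathbb E\|Mu\|^q$ is at most a product of $N$ expectations of the form (S4). Condition (S4) thus implies $\alpha_*\ge N\lambda/\gamma$. Every lower bound in Theorem 4 and Proposition 5 was obtained by verifying (S4), so each is multiplied by $N$. $\blacksquare$
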